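# On how far right transforming iterations can outrun a self-adjoint subsolver

Claude

*Autonomous unpublished manuscript*

SUMMARY

Right transforming iterations solve KKT systems with $m$ design parameters by applying $k$ steps of an inner solver to each PDE subproblem. If the inner solver has rate $r$, the known estimates bound the outer rate from above, essentially by a multiple of $r^k$. We ask how much smaller than $r^k$ the outer rate can be.

For inner iteration matrices that are self-adjoint and positive semidefinite in some inner product, we prove a harmonic law. On a natural scale, the outer rate can fall below the $j$-th largest inner eigenvalue by at most $\mathcal O(m(1+\ln\kappa)/j)$, where $\kappa$ is the condition number of the Hessian relative to the nullspace of the constraint. This order is optimal in $m$, $\kappa$ and $j$ simultaneously. For one design parameter, a positive definite block diagonal Hessian, and an inner solver that is self-adjoint with respect to that Hessian, we obtain the exact law. Its extremal examples converge even when the inner solver diverges on arbitrarily many modes.

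KEY WORDS: right transforming iterations; KKT systems; lower bounds for contraction rates; zeros of rational functions

## 1. INTRODUCTION

A discretized PDE constrained optimization problem with state $y\in\mathbb R^n$, multiplier $\lambda\in\mathbb R^n$ and design $u\in\mathbb R^m$ leads to systems

$$
Kx=\begin{pmatrix}Q&S^T&B_1^T\\ S&0&B_2^T\\ B_1&B_2&C\end{pmatrix}\begin{pmatrix}y\\ \lambda\\ u\end{pmatrix}=b. \tag{1}
$$

The right transforming (RT) scheme replaces each solve with $S$ or $S^T$ by $k$ steps of a stationary subsolver. It originates in the transforming smoothers of Wittum [15], see also [12]. If the subsolver has spectral radius $r<1$, Linsenmann [10] showed that the spectral radius $\varrho$ of the scheme is $\mathcal O((r+\varepsilon)^k)$ for every $\varepsilon>0$. His experiments with eight design parameters gave rates close to $r^k$, and he remarked that $r^k$ is usually an overestimate.

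This raises the converse question: *can the optimization solver be substantially faster than the PDE solver from which it is built?*

For small $m$, the RT iteration matrix is a low rank modification of a matrix that has the eigenvalues of the $k$-step subsolver. It is not normal, however, so Cauchy interlacing does not apply. Indeed, we will see that a single design parameter can make the scheme faster than any prescribed number of the slowest modes of the subsolver.

Nevertheless there is a limit. Suppose that the iteration matrix of $k$ subsolver steps is self-adjoint in some inner product, with eigenvalues $1>r^k=e_1\ge\dots\ge e_n\ge0$. Without any convexity assumption, we show that a convergent RT scheme satisfies

$$
\frac{\varrho}{1-\varrho}\ \ge\ \frac{e_j}{1-e_j}-\frac{5m\ln(256\kappa)}{j}\,\frac{e_1}{1-e_1},\qquad 1\le j\le n,
$$

where $\kappa$ is defined in (3) and does not depend on $k$. Thus, for $e_1$ bounded away from one, the rate $r^k$ cannot be improved appreciably once many more than $m(1+\ln\kappa)$ eigenvalues cluster at $e_1$.

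If $m=1$, $B_1=0$, $Q$ and $C$ are symmetric positive definite, and the inner product is that of $Q$, we prove

$$
1-\frac{\varrho}{e_j}\ \le\ \frac1j\Big(1-\frac{\varrho}{e_1}\Big)\qquad\text{whenever } e_j>\varrho .
$$

The factor $1/j$ is best possible for every $j$.

Earlier analyses of approximate nullspace iterations [7], inexact constraint preconditioners [1, 13] and multi-step one-shot methods [2] give convergence conditions or eigenvalue enclosures. We know of no earlier lower bounds of the above kind.

The closest ideas come from spectral theory. Estimates of order $1/j$ are classical for the real part of a Volterra operator with trace class imaginary part [6]. Eigenvalues of non-selfadjoint perturbations are commonly counted through determinants with controlled growth [3]. In the setting of Section 4, the nonreal RT eigenvalues belong to a second order relative spectrum [5, 9]. Points of such a spectrum that are near the real axis are known to be near true eigenvalues. We need information in the opposite direction, which is not available in general [14].

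Section 2 recalls the scheme and computes its characteristic polynomial. Section 3 proves the general lower bound, and Section 4 proves the exact law for $m=1$. Section 5 contains explicit test problems which show that both results are sharp and that the hypothesis on the subsolver cannot be weakened to normality.

## 2. RIGHT TRANSFORMING ITERATIONS

### 2.1. Preliminaries

As in [10], the subsolver is $z\mapsto z+N(f-Sz)$, with iteration matrix $\mathfrak S=I-NS$. The adjoint subsolver uses $N^T$, and both start from zero. We fix $k\ge1$ and set $E:=\mathfrak S^k$. Then $k$ steps of the two subsolvers apply the inverses of

$$
S(k):=S(I-E)^{-1}\quad\text{and}\quad S(k)^T .
$$

Let $K(k)$ be the matrix (1) with $S(k)$ in place of $S$. It equals the preconditioner $M_1(k)K_R(k)^{-1}$ of [10]. The RT iteration matrix and its spectral radius are therefore

$$
L_{RT}(k)=I-K(k)^{-1}K,\qquad \varrho:=\varrho(L_{RT}(k)). \tag{2}
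$$

**Assumption 2.1.** *The matrices $S$, $I-E$, $K$ and $K(k)$ are regular.* ◇

**Assumption 2.2.** *The matrix $E$ is self-adjoint and positive semidefinite with respect to an inner product on $\mathbb R^n$. Its eigenvalues are $e_1\ge\dots\ge e_n\ge0$.* ◇

For example, Assumption 2.2 holds in the energy inner product if $S$ is symmetric positive definite, $N$ is symmetric and $k$ is even. We do not require $e_1<1$ unless this is stated.

We fix such an inner product, and any inner product on $\mathbb R^m$, and express $y$ and $u$ in orthonormal bases. This changes $K$ and $K(k)$ by the same congruence, and it changes $E$ and $L_{RT}(k)$ by similarities. From now on $E$ is symmetric and all norms are Euclidean.

Let the columns of $U$ be an orthonormal basis of the nullspace of $(S\ \ B_2^T)$. We put

$$
\mathcal A:=\begin{pmatrix}Q&B_1^T\\ B_1&C\end{pmatrix},\qquad \kappa:=\|\mathcal A\|\,\|(U^T\mathcal AU)^{-1}\|\ \ge 1. \tag{3}
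$$

The number $\kappa$ is finite because $K$ is regular. If $\mathcal A$ is symmetric positive definite, then $\kappa\le\kappa_0:=\|\mathcal A\|\|\mathcal A^{-1}\|$.

### 2.2. The characteristic polynomial

Let $\hat E:=\operatorname{diag}(E,0)\in\mathbb R^{(n+m)\times(n+m)}$. For complex $t$ we define

$$
Z(t):=(I-t\hat E)^{-1}\begin{pmatrix}-S(k)^{-1}B_2^T\\ I_m\end{pmatrix},\qquad d(t):=\det\big(Z(t)^T\mathcal AZ(t)\big),
$$

where the transpose involves no conjugation. The columns of $Z(1)$ span the nullspace of $(S\ \ B_2^T)$.

**Proposition 2.3.** *Under Assumption 2.1 we have $d(0)\neq0$ and*

$$
\det\big(I-tL_{RT}(k)\big)=\det(I-tE)^2\,\frac{d(t)}{d(0)}. \tag{4}
$$

*In particular, $d$ has no zeros in $|t|<1/\varrho$. If $e>\varrho$ is an eigenvalue of $E$, then $1/e$ is a pole of $d$ whose order is twice the multiplicity of $e$.*

*Proof.* By (2), $K(k)(I-tL_{RT}(k))=(1-t)K(k)+tK$. This is the matrix (1) with $S$ replaced by $S_t:=S(k)(I-tE)$. Its leading $2n\times2n$ block has determinant $(-1)^n(\det S_t)^2$. The Schur complement of that block is

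$$
C-B_1S_t^{-1}B_2^T-B_2S_t^{-T}B_1^T+B_2S_t^{-T}QS_t^{-1}B_2^T=Z(t)^T\mathcal AZ(t).
$$

Taking determinants and dividing by the value at $t=0$ gives (4). The left side of (4) does not vanish for $|t|<1/\varrho$, which gives the remaining claims. □

## 3. LOWER BOUND FOR RIGHT TRANSFORMATIONS

By Proposition 2.3, a fast scheme forces $d$ to have many poles in a region without zeros. The following lemma limits their number. We use the abbreviation

$$
M(\kappa):=5m\ln(256\kappa).
$$

**Lemma 3.1.** *Let $\kappa\ge1$, and let $\phi$ be a rational function with $\phi(0)=1$ and no zeros in $\operatorname{Re}s>0$. Assume that its finite poles are real and of modulus at least one, and that*

$$
|\phi(s)|\le\kappa^m\Big(\frac{|s|}{|\operatorname{Im}s|}\Big)^{2m},\qquad s\notin\mathbb R. \tag{5}
$$

*Then for every $R>0$ the poles in $(0,R]$ have total order at most $2M(\kappa)R$.*

*Proof.* We proceed in three steps.

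(i) *A bound for logarithmic derivatives.* Let $\Phi$ be a rational function with $|\Phi|\le1$ in the upper half-plane, $\Phi(i)\ne0$, and no zeros in the open first quadrant. We claim that

$$
\Big|\frac{\Phi'}{\Phi}(v)\Big|\le2(1+\tau^{-2})\ln\frac1{|\Phi(i)|}\qquad\text{for } v=\tau e^{i\pi/4},\ \tau>0. \tag{6}
$$

Let $z$ run through the zeros in the upper half-plane, with multiplicity, and set $q(x):=-\pi^{-1}\ln|\Phi(x)|\ge0$. The Poisson–Jensen formula reads

$$
\ln\frac1{|\Phi(v)|}=\sum_z\ln\Big|\frac{v-\bar z}{v-z}\Big|+\int_{\mathbb R}\operatorname{Im}\Big(\frac1{x-v}\Big)q(x)\,dx .
$$

Taking gradients gives

$$
\Big|\frac{\Phi'}{\Phi}(v)\Big|\le\sum_z\frac{2\operatorname{Im}z}{|v-z||v-\bar z|}+\int_{\mathbb R}\frac{q(x)\,dx}{|v-x|^2}.
$$

Evaluating the formula at $i$ and using $\operatorname{artanh}x\ge x$ on $[0,1)$ gives

$$
\ln\frac1{|\Phi(i)|}\ge\sum_z\frac{2\operatorname{Im}z}{1+|z|^2}+\int_{\mathbb R}\frac{q(x)\,dx}{1+x^2}.
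$$

Each point $\zeta\in\{z,\bar z,x\}$ lies outside the open first quadrant, so $|v-\zeta|^2\ge\frac12\max(\tau,|\zeta|)^2$. Hence $|v-\zeta|^{-2}\le2(1+\tau^{-2})/(1+|\zeta|^2)$, and (6) follows.

(ii) *A substitution that avoids the poles.* Define

$$
J(v):=\frac{1+iv}{v+i}=\frac{2\operatorname{Re}v+i(|v|^2-1)}{|v+i|^2},\qquad s(v):=\frac14\Big(v+\frac1v\Big)+\frac12J(v).
$$

We have $s(i)=J(i)=0$. For $\operatorname{Im}v>0$ we have $|J(v)|<1$, the sign of $\operatorname{Re}s(v)$ is that of $\operatorname{Re}v$, and the sign of $\operatorname{Im}s(v)$ is that of $|v|-1$. If moreover $|v|=1$, then $s(v)\in(-1,1)$. Consequently $f:=\phi\circ s$ has no poles in the upper half-plane and no zeros in the open first quadrant.

For real $v\ne0,\pm1$ write $J(v)=e^{i\theta}$. Then $s(v)=\frac12(1/\cos\theta+e^{i\theta})$, so that

$$
\frac{|\operatorname{Im}s(v)|}{|s(v)|}\ge\frac{|\sin\theta\cos\theta|}2=\frac{|1-J(v)^4|}8 .
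$$

By (5) and the maximum principle, the rational functions

$$
\Psi:=\Big(\frac{1-J^4}2\Big)^{2m},\qquad\Phi:=(16\kappa)^{-m}\,\Psi f
$$

are bounded by one in the upper half-plane. Step (i) applies to both, with $\Psi(i)=4^{-m}$ and $\Phi(i)=(64\kappa)^{-m}$. Since $f'/f=\Phi'/\Phi-\Psi'/\Psi$, we obtain

$$
\Big|\frac{f'}f(\tau e^{i\pi/4})\Big|\le2m\ln(256\kappa)\,(1+\tau^{-2}). \tag{7}
$$

(iii) *Counting the poles.* On the curve $\Gamma:\tau\mapsto s(\tau e^{i\pi/4})$, $0<\tau<\infty$, we have

$$
\operatorname{Re}s\ge\frac{\tau+1/\tau}{4\sqrt2}.
$$

The curve crosses the real axis exactly once, upwards, at a point of $(0,1)$. Its arc $1/\tau_0\le\tau\le\tau_0$ has complex conjugate endpoints, and we close it by a vertical segment. For large $\tau_0$ the closed curve winds once clockwise around every positive pole.

We integrate $e^{-s/R}\phi'/\phi$ over this closed curve. The contribution of the segment tends to zero as $\tau_0\to\infty$. Since $\phi$ has no zeros in the right half-plane,

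$$
\sum_{\sigma}e^{-\sigma/R}=\frac1{2\pi i}\int_\Gamma e^{-s/R}\,\frac{\phi'(s)}{\phi(s)}\,ds ,
$$

where $\sigma$ runs through the positive poles with multiplicity. By (7) and the substitution $x=\tau-1/\tau$, the right side is at most

$$
\frac{m\ln(256\kappa)}{\pi}\int_{\mathbb R}e^{-|x|/(4\sqrt2R)}\,dx=\frac{8\sqrt2}{\pi}\,m\ln(256\kappa)\,R .
$$

Each pole in $(0,R]$ contributes at least $\exp(-1)$ to the sum, and $8\sqrt2\exp(1)/\pi<10$. □

We can now prove the general lower bound. Put $\Theta(x):=x/(1-x)$.

**Theorem 3.2. Harmonic law for the RT scheme**

*Let Assumptions 2.1 and 2.2 hold, and let $1\le j\le n$.*

*(a) If $e_1<1$ and $\varrho<1$, then*

$$
\Theta(\varrho)\ge\Theta(e_j)-\frac{M(\kappa)}j\,\Theta(e_1). \tag{8}
$$

*(b) If $\mathcal A$ is symmetric positive definite with condition number $\kappa_0$, and $e_j>\varrho$, then*

$$
1-\frac\varrho{e_j}\le\frac{2M(\kappa_0)}{j+M(\kappa_0)}\Big(1-\frac\varrho{e_1}\Big). \tag{9}
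$$

*Proof.* Inequality (8) is trivial for $\varrho\ge e_j$. In both parts we may therefore fix $a\in(\varrho,e_j)$.

(i) *Change of variables.* Let $-1/a\le t_0<1/e_1$. The function

$$
w(e):=\frac{e/a-1}{1-t_0e}
$$

is increasing on $[0,e_1]$, with $w(0)=-1$ and $w(a)=0$. Hence the symmetric matrix $W:=w(\hat E)$ has norm $\gamma:=\max(1,w(e_1))$.

The map $t(s):=(\gamma t_0+s/a)/(\gamma+s)$ sends $\operatorname{Re}s>0$ onto the open disc with diameter $(t_0,1/a)$, which lies in $|t|<1/a$. A direct computation shows that

$$
(1+s/\gamma)\big(I-t(s)\hat E\big)=(I-sW/\gamma)(I-t_0\hat E).
$$

Let $X(s):=(I-sW/\gamma)^{-1}$, and let the columns of $U_0$ be an orthonormal basis of the range of $Z(t_0)$. By Proposition 2.3 we have $d(t_0)\ne0$, and we define

$$
\phi(s):=\frac{d(t(s))}{(1+s/\gamma)^{2m}\,d(t_0)}=\frac{\det\big(U_0^TX(s)\mathcal AX(s)U_0\big)}{\det(U_0^T\mathcal AU_0)} .
$$

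(ii) *Application of Lemma 3.1.* The second expression shows that $\phi(0)=1$ and that all finite poles are real and of modulus at least one. For real $x$ we have $|1-sx|\ge|\operatorname{Im}s|/|s|$, so $\|X(s)\|\le|s|/|\operatorname{Im}s|$. Thus (5) holds with

$$
\kappa':=\|\mathcal A\|\,\|(U_0^T\mathcal AU_0)^{-1}\|
$$

in place of $\kappa$.

The first expression and Proposition 2.3 show that $\phi$ has no zeros in $\operatorname{Re}s>0$. They also show that the points $\gamma/w(e_l)$, $l\le j$, are poles of total order at least $2j$. Lemma 3.1 with $R=\gamma/w(e_j)$ yields

$$
w(e_j)\le\frac{M(\kappa')}j\,\gamma. \tag{10}
$$

(iii) *Proof of (a).* Take $t_0=1$. Then $\kappa'=\kappa$, $w(e)=\Theta(e)/\Theta(a)-1$ and $\gamma\le\Theta(e_1)/\Theta(a)$. We multiply (10) by $\Theta(a)$ and let $a\downarrow\varrho$.

(iv) *Proof of (b).* Take $t_0=2/e_1-1/a$ and put $g_l:=1-a/e_l$ for $l\le j$. Then $\kappa'\le\kappa_0$ and $w(e_l)=g_l/(2g_1-g_l)$, so $\gamma=1$. We solve (10) for $g_j$ and let $a\downarrow\varrho$. □

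**Corollary 3.3.** *Consider a sequence of systems satisfying Assumptions 2.1 and 2.2 with $0<e_1\le q$ for a fixed $q<1$. Suppose that indices $j$ can be chosen along the sequence with $e_j/e_1\to1$ and $m(1+\ln\kappa)/j\to0$. Then*

$$
\liminf\ \varrho/e_1\ \ge 1 .
$$

*Proof.* Whenever $\varrho<e_1$, inequality (8) gives

$$
\frac{\varrho}{e_1}\ge\frac{\Theta(\varrho)}{\Theta(e_1)}\ge\frac{\Theta(e_j)}{\Theta(e_1)}-\frac{M(\kappa)}j .
$$

The last expression tends to one. □

**Remark 3.4.** As an example, discretize $-\operatorname{div}(c\nabla y)$ with Dirichlet conditions by linear finite elements. Let $c$ be continuous and nonconstant, with $0<\min c\le c\le1$, and let $N$ be the inverse of the discrete Laplacian. Assumption 2.2 holds in the $H_0^1$ inner product.

The min-max principle, applied to functions supported near a minimum of $c$, shows that $e_j\to(1-\min c)^k$ under mesh refinement for every fixed $j$ and $k$. With finitely many fixed sources, a fixed positive control cost and $L^2$ tracking on any subdomain, $\kappa$ stays bounded. Hence Corollary 3.3 applies. ◇

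## 4. THE EXACT LAW FOR ONE DESIGN PARAMETER

Here Lemma 3.1 is replaced by an analogue of the bisector theorem of Grace, Heawood and Szegő for critical points of polynomials (see [11]).

**Lemma 4.1.** *Let $x_1<\dots<x_\nu$, $\nu\ge1$, and $c_0,\dots,c_\nu>0$. Then*

$$
h(z)=c_0+\sum_{l=1}^\nu\frac{c_l}{(z-x_l)^2}
$$

*has a zero with $\operatorname{Re}z\ge(x_1+x_\nu)/2$.*

*Proof.* (i) *A rule of signs.* We recall a standard fact from the theory of total positivity [8]. Let $q>0$, let $\beta_l>0$ be strictly decreasing, and let $b_l\ne0$. The number of distinct positive zeros of a finite sum $\sum b_l(\tau+\beta_l)^{-q}$ is at most the number of sign changes in $(b_l)$.

To see this, choose $\beta$ strictly between two neighbouring $\beta_l$ at which the sign changes. Then

$$
\frac d{d\tau}\Big[(\tau+\beta)^q\sum_l\frac{b_l}{(\tau+\beta_l)^q}\Big]=q(\tau+\beta)^{q-1}\sum_l\frac{b_l(\beta_l-\beta)}{(\tau+\beta_l)^{q+1}} .
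$$

The new coefficients have one sign change fewer. Rolle's theorem and induction prove the rule.

(ii) *Winding along the imaginary axis.* Suppose that the lemma fails. After a real translation, all zeros of $h$ lie in $\operatorname{Re}z<0$, no $x_l$ vanishes, and $x_1+x_\nu>0$. Let $p\ge1$ be the number of positive $x_l$.

By the argument principle, $\arg h(iy)$ changes by $-4\pi p$ as $y$ decreases from $+\infty$ to $-\infty$. By conjugate symmetry, it passes from $0$ to $-2\pi p$ as $y$ decreases from $+\infty$ to $0$. Moreover,

$$
\operatorname{Im}h(iy)=2yF(y^2),\qquad F(\tau):=\sum_l\frac{c_lx_l}{(\tau+x_l^2)^2}.
$$

Thus $F$ has the signs $-,+,\dots,-,+$ at some points $\tau_1>\dots>\tau_{2p}>0$.

(iii) *Contradiction.* Fix $b_0>\sum c_l|x_l|$. Choose $\beta_0>x_\nu^2$ so large that $\tilde F(\tau):=F(\tau)+b_0(\tau+\beta_0)^{-2}$ has the same signs as $F$ at $\tau_1,\dots,\tau_{2p}$. Since $\tilde F$ is positive for large $\tau$, it has at least $2p$ positive zeros.

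Now merge the terms of $\tilde F$ with equal denominators, drop vanishing terms, and order the others by decreasing shift. Since $x_\nu>|x_l|$ for all $l<\nu$, the first two coefficients are positive. At most $p-1$ further coefficients are positive. So there are at most $2p-1$ sign changes, which contradicts (i). □

**Theorem 4.2. Exact harmonic law**

*Let $m=1$, $B_1=0$ and $C>0$, and let $Q$ be symmetric positive definite. Let Assumptions 2.1 and 2.2 hold, the latter in the inner product given by $Q$. Then every eigenvalue $e_j>\varrho$ is simple and satisfies*

$$
1-\frac\varrho{e_j}\le\frac1j\Big(1-\frac\varrho{e_1}\Big). \tag{11}
$$

*In particular, $\varrho\ge(1-1/j)\,e_j$ for all $j$.*

*Proof.* (i) *Partial fractions.* We choose the bases of Section 2.1 so that $\mathcal A=I$. Expanding the vector $Z(0)$ in the eigenspaces of $\hat E$ gives

$$
\Delta(\mu):=\mu^{-2}d(1/\mu)=\sum_{e\in\Lambda}\frac{c_e}{(\mu-e)^2},\qquad c_e>0,
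$$

where $\Lambda$ is a set of distinct eigenvalues of $\hat E$. The last component of $Z(0)$ is nonzero, so $0\in\Lambda$.

By Proposition 2.3, all zeros of $\Delta$ satisfy $|\mu|\le\varrho$, and every eigenvalue of $E$ above $\varrho$ belongs to $\Lambda$. These eigenvalues are simple, because all poles of $\Delta$ have order two.

(ii) *Three consecutive poles.* For $j=1$ there is nothing more to prove. Let $j\ge2$, fix $a\in(\varrho,e_j)$, and put $e_0:=0$. For $1\le l<j$ we substitute $z=1/(e_l-\mu)$ and $x_e=1/(e_l-e)$. This gives

$$
\Delta(\mu)=z^2h(z),\qquad h(z)=c_{e_l}+\sum_{e\in\Lambda\setminus\{e_l\}}\frac{c_ex_e^2}{(z-x_e)^2}.
$$

Since $h(0)>0$, every zero of $h$ comes from a zero of $\Delta$. It therefore satisfies $|z|\le1/(e_l-a)$.

The largest $x_e$ belongs to $e=e_{l+1}$ and the smallest to $e=e_{l-1}$. This also holds for $l=1$, where all $x_e$ are positive. Lemma 4.1 yields

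$$
\frac1{e_l-e_{l+1}}+\frac1{e_l-e_{l-1}}\le\frac2{e_l-a}. \tag{12}
$$

(iii) *Convexity.* Put $s_l:=1/(e_l-a)$, so that $s_0<0<s_1<\dots<s_j$. Because

$$
\frac1{e_l-e_{l\pm1}}-s_l=\frac{s_l^2}{s_{l\pm1}-s_l},
$$

inequality (12) says that $s_{l+1}-s_l\ge s_l-s_{l-1}$. Hence $s_j-s_0\ge j(s_1-s_0)$. Finally, $s_l-s_0=a^{-1}(1-a/e_l)^{-1}$ for $l\ge1$. Letting $a\downarrow\varrho$ proves (11). □

**Remark 4.3.** In this setting the zeros of $\Delta$ lie in the disc with diameter $[0,e_1]$. Indeed, outside that disc the numbers $(\mu-e)^{-2}$ lie in an open half-plane bounded by a line through the origin. This is the known disc enclosure for second order spectra, see [4, Section 2.3]. Together with (4) and (11), it gives

$$
\frac{j-1}{j/e_j-1/e_1}\ \le\ \varrho\ \le\ e_1\qquad(j\ge2,\ e_j>0).
$$

Thus two eigenvalues close to $e_1=r^k$ already force $\varrho$ to be close to $r^k$. ◇

## 5. EXTREMAL EXAMPLES

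The first two test problems use a common construction with $m=1$ and arbitrary $k$. Let $\nu:=n+1$ and $a>0$, and choose angles $0<\theta_1<\dots<\theta_\nu<\pi$ with $\theta_\nu>\pi/2$. Set

$$
\eta:=-a\tan\theta_\nu,\qquad e_l:=a+\eta\cot\theta_l .
$$

Then $e_1>\dots>e_n>e_\nu=0$. Provided that no $e_l$ equals one, we take $S=I$ and $N=I-\operatorname{diag}(e_1^{1/k},\dots,e_n^{1/k})$.

Let $\mathcal T$ be the space of real homogeneous polynomials of degree $n$ in $(\cos\theta,\sin\theta)$. Its Lagrange basis and the associated Gram matrix are

$$
\ell_l(\theta):=\prod_{p\ne l}\frac{\sin(\theta-\theta_p)}{\sin(\theta_l-\theta_p)},\qquad G_{lp}:=\frac\nu\pi\int_0^\pi\ell_l\ell_p\,d\theta .
$$

We choose $\mathcal A:=G^{-1}$. It is symmetric positive definite, so $K$ and $K(k)$ are regular. The function $\ell(\theta)^TG^{-1}\ell(\theta)$ is the sum of the squares of any orthonormal basis of $\mathcal T$. Shifts of $\theta$ act orthogonally on $\mathcal T$, so this function is constant.

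For $\mu=a+\eta\cot\theta$ we have

$$
\frac1{\mu-e_l}=\frac{\sin\theta\,\sin\theta_l}{\eta\sin(\theta_l-\theta)}=\frac{\ell_l(\theta)}{z_l}\cdot\frac{\sin\theta}{\prod_p\sin(\theta-\theta_p)}
$$

with real constants $z_l\ne0$. We choose $B_2$ so that $Z(0)=(z_l/z_\nu)_{l=1}^\nu$. Then, up to nonzero constant factors,

$$
\mu^{-2}d(1/\mu)\ \propto\ \frac{\sin^2\theta}{\prod_p\sin^2(\theta-\theta_p)}\ \propto\ \frac{\big((\mu-a)^2+\eta^2\big)^n}{\prod_{p=1}^\nu(\mu-e_p)^2}.
$$

By (4), the only nonzero eigenvalues of $L_{RT}(k)$ are $a\pm i\eta$. Hence

$$
\varrho=a/|\cos\theta_\nu|. \tag{13}
$$

### 5.1. Test problem 1: equality in the exact law

Let $0<\vartheta<1$ and $\theta_l:=(l-\vartheta)\pi/\nu$. The rectangle rule with these nodes is exact for $e^{2ip\theta}$, $|p|\le n$. Therefore $G=\mathcal A=I$, and Theorem 4.2 applies. As $n\to\infty$ with $j$ fixed,

$$
\varrho\to a,\qquad e_j\to\frac{aj}{j-\vartheta},\qquad 1-\frac\varrho{e_j}\to\frac\vartheta j .
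$$

For $a<1-\vartheta$ and large $n$ the subsolver converges. Thus (11) is sharp for every $j$ and every limiting ratio $\varrho/e_1=1-\vartheta\in(0,1)$. In particular, $\varrho/r^k$ can be arbitrarily small although $m=\kappa=1$.

Next, given $p\ge1$, choose $1-\vartheta/p<a<1-\vartheta/(p+1)$. For large $n$ we have $e_p>1>e_{p+1}$ and $\varrho<1$. *The RT scheme with one design parameter then converges, although its subsolver diverges on $p$ modes.* By Theorem 4.2, convergence in this setting requires $e_j<j/(j-1)$ for all $j\ge2$.

### 5.2. Test problem 2: optimality of the order $m(1+\ln\kappa)/j$

**Proposition 5.1.** *Fix $k,m\ge1$, $\bar\kappa\ge1$ and $j\ge m(1+\frac15\ln\bar\kappa)$. Consider all systems that satisfy Assumptions 2.1 and 2.2 with $\varrho<e_j\le e_1=1/2$ and have a symmetric positive definite $\mathcal A$ with $\kappa_0\le\bar\kappa$. If (8) holds at this $j$ for all of them, or if (9) does, with a number $M>0$ in place of $M(\cdot)$, then*

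$$
M\ge\frac{m\,(5+\ln\bar\kappa)}{125}.
$$

*Proof.* Let $a:=1/4$, $\beta:=\frac15\ln\bar\kappa$ and $\alpha:=\arctan(\beta/\nu)$. We define the angles by

$$
\cos\theta_l=\cos\alpha\,\cos\frac{(l-\frac12)\pi}{\nu}.
$$

(i) *The condition number.* For $0\ne f\in\mathcal T$ write $\frac12\big(f(\theta)^2+f(\pi-\theta)^2\big)=P(\cos\theta)$. Here $P$ is an even polynomial of degree at most $2n$ which is nonnegative on $[-1,1]$. The symmetry of the nodes and Gauss–Chebyshev quadrature give

$$
\frac\pi\nu\sum_lf(\theta_l)^2=I_\alpha:=\int_{-\cos\alpha}^{\cos\alpha}\frac{P(x)\,dx}{\sqrt{\cos^2\alpha-x^2}},\qquad\int_0^\pi f^2\,d\theta=I_0 .
$$

So the Rayleigh quotients of $G$ are the ratios $I_0/I_\alpha$. The positive and negative parts of the difference of the two weights each have mass $2\alpha$. Hence

$$
|I_\alpha-I_0|\le2\alpha\max_{[-1,1]}P .
$$

A nonnegative trigonometric polynomial of degree $n$ is at most $2n+1$ times its mean. Applying this to $P(\cos\varphi)$ and $P(\cos\alpha\cos\varphi)$ as functions of $2\varphi$ gives

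$$
\max_{[-1,1]}P\le\frac{2\nu}\pi I_0,\qquad\max_{|x|\le\cos\alpha}P\le\frac{2\nu}\pi I_\alpha .
$$

By Chebyshev's bound on the growth of a polynomial outside an interval, the first maximum is at most $(\sec\alpha+\tan\alpha)^{2n}\le e^{2\beta}$ times the second. Since $\nu\alpha\le\beta$, we conclude that

$$
\kappa_0\le\Big(1+\frac{4\beta}\pi\Big)\Big(1+\frac{4\beta}\pi e^{2\beta}\Big)\le e^{5\beta}=\bar\kappa .
$$

(ii) *The eigenvalues.* Since $\theta_\nu=\pi-\theta_1$, we have $e_1=2a=1/2$. As $n\to\infty$ with $l$ fixed, $\nu\theta_l\to(\beta^2+(l-\frac12)^2\pi^2)^{1/2}$. Hence $\varrho\to a$ by (13), and $e_l\to a(1+\delta_l)$ with

$$
\delta_l:=\Big(\frac{\beta^2+\pi^2/4}{\beta^2+(l-\frac12)^2\pi^2}\Big)^{1/2}\ge\frac15\min\Big(1,\frac{1+\beta}l\Big).
$$

(iii) *Direct sums.* The direct sum of $m$ copies has $m$ design parameters and the same $\varrho$ and $\kappa_0$. Its $j$-th inner eigenvalue tends to $a(1+\delta)$, where

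$$
\delta:=\delta_{\lceil j/m\rceil}\ge\frac{m(1+\beta)}{10j}.
$$

In the limit, (9) becomes $M\ge j\delta$. Since $\Theta(1/2)=1$ and $\Theta'\ge16/9$ on $[1/4,1/2]$, inequality (8) implies $M\ge\frac49j\delta$. In both cases $M\ge m(1+\beta)/25$, which is the claim. □

### 5.3. Test problem 3: a normal subsolver with complex spectrum

Let $k=m=1$, $S=I$ and $E=r\Pi$, where $0<r<1$ and $\Pi$ is the cyclic shift on $\mathbb R^n$. With the first unit vector $v$, put $Q=vv^T$, $B_1=0$, $C=0$ and $B_2^T=-S(1)v$. Then

$$
(I-tE)^{-1}v=\frac{\sum_{l=0}^{n-1}(rt)^l\,\Pi^lv}{1-(rt)^n},\qquad d(t)=\big(1-(rt)^n\big)^{-2}=\det(I-tE)^{-2}.
$$

By (4) we have $\varrho=0$, although all $n$ eigenvalues of $E$ have modulus $r$. Moreover, $\kappa=\|Z(1)\|^2/d(1)\le1+1/(1-r^2)$ for all $n$. Hence (8) does not extend to normal subsolvers with $|e_j|$ in place of $e_j$.

**Comments & Discussion:**

- The lower bound requires clustering at the top of the inner spectrum. Test problem 1 shows that $r^k$ can be a gross overestimate when the leading eigenvalue is isolated.
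- Since $\kappa$ enters only logarithmically, Corollary 3.3 tolerates severe ill-conditioning. For fixed $m$, the number $\kappa$ may grow like any power of $n$, provided that the cluster contains many more than $\ln n$ eigenvalues.
- The absolute constants in $M(\kappa)$ have not been optimized, and we do not know the exact analogue of (11) for $m\ge2$.
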